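# Every H-Matrix Has a Balanced Relaxed Multisplitting with a Dimension-Free Asymptotic Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Relaxed multisplitting methods converge for H-matrices, but the general bound on their convergence factor deteriorates as the comparison matrix approaches singularity. We show that suitably chosen overlapping blocks confine this effect to a few eigenvalues. For every $n\times n$ H-matrix and $4\le K\le n$ there exist $K$ blocks of at most $5n/K$ indices, each index lying in four of them, with the following property. With exact block solves and equal weights, all but at most $4K+1$ eigenvalues of the iteration matrix have real part at most $1-c/\ln K$, where $c>0$ is an absolute constant. Hence the relaxation parameter $1/2$, preceded by at most $4K+1$ steps with matrix-dependent complex parameters, gives an asymptotic convergence factor bounded away from one in terms of $K$ alone. The order $1/\ln K$ of the eigenvalue gap is best possible for equal weights and blocks of this size which cover all indices equally often.

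## 1. INTRODUCTION

In the multisplitting methods of O'Leary and White [14], $K$ processors solve possibly overlapping parts of a linear system $Ax=b$, and their results are averaged. Frommer and Mayer [4] proved that the relaxed method converges for every H-matrix and every overlapping block decomposition if $0<\omega<2/(1+\rho)$. Here $\rho$ is the spectral radius of the Jacobi matrix of the comparison matrix. Their proof bounds the convergence factor by $|1-\omega|+\omega\rho$, which shows no gain from either the blocks or the relaxation. We ask how much can be gained from both if each processor may hold only $O(n/K)$ unknowns.

For M-matrices, the effect of overlap is described by comparison theorems such as those of Frommer and Pohl [5] and Frommer and Szyld [6]. The classical quantitative theory of Schwarz methods needs an underlying differential equation and assumptions on its coefficients [16]. Spectral coarse spaces (Spillane et al. [15], Al Daas, Jolivet and Rees [1], Nataf and Parolin [12]) give prescribed convergence bounds for large classes of matrices on given subdomains. The number of modes which they remove, however, is not bounded in terms of $K$.

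We prove that every H-matrix has a decomposition with only $O(K)$ slow modes, all other modes being damped at a rate of order at least $1/\ln K$. Neither bound involves $n$, $\rho$ or the entries of $A$, and neither symmetry nor sparsity is assumed. To our knowledge, no such result was known even for Stieltjes matrices. It is an existence theorem, and we do not give a fast algorithm for finding the blocks. In particular, we make no claim to improve the running time of solvers such as those in [3].

The blocks are chosen to minimize the number of times a random walk has to change its block. Andersen, Gleich and Mirrokni [2] proposed this kind of objective for distributed computation. Our main step is to show that a minimizer satisfies an isoperimetric inequality with an absolute constant. The argument is modeled on the averaging of projections which Hardt, Kinderlehrer and Lin [8] used for energy minimizing maps. The higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan [10] then gives the eigenvalue bound.

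Section 2 describes the methods, and Section 3 constructs the blocks. Section 4 contains the convergence theorems, together with examples which show that neither the logarithm nor the overlap can be omitted.

## 2. RELAXED BLOCK MULTISPLITTINGS

Let $V=\{1,\dots,n\}$.

**DEFINITION 2.1.** A family $\mathcal S=(S_1,\dots,S_K)$ of subsets of $V$, called *blocks*, is a *$q$-fold decomposition* if every index belongs to exactly $q$ of them. It is *admissible* if $q=4$ and $|S_k|\le 5n/K$ for all $k$.

Blocks are distinguished by their numbers and may be empty. Admissible decompositions exist for $4\le K\le n$: put the index $i$ into the blocks numbered $4i,\dots,4i+3$ modulo $K$.

Let $A\in\mathbb C^{n\times n}$ be an H-matrix and $\mathcal S$ a $q$-fold decomposition. As in [4], let $M_k$ retain the diagonal of $A$ and the entries $a_{ij}$ with $i,j\in S_k$, its other entries being zero. Put $N_k=M_k-A$. Let $E_k$ be diagonal, with entries $1/q$ on $S_k$ and zero elsewhere. We consider the iteration

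$$x^{m+1}=\omega_m\sum_{k=1}^K E_kM_k^{-1}(N_kx^m+b)+(1-\omega_m)x^m,\qquad m=0,1,\dots. \tag{1}$$

This is method (2) of [4], except that the parameter may vary and may be complex. In each step, processor $k$ solves one system of order $|S_k|$.

Put

$$H=\sum_{k=1}^KE_kM_k^{-1}N_k,\qquad H_\omega=(1-\omega)I+\omega H,\qquad x^*=A^{-1}b .$$

Then $x^m-x^*=p(H)(x^0-x^*)$ with $p(\lambda)=\prod_{j<m}(1-\omega_j+\omega_j\lambda)$. Every polynomial of degree $m$ with $p(1)=1$ arises in this way, a root $\lambda_j$ corresponding to $\omega_j=1/(1-\lambda_j)$.

Let $G_k$ be the inverse of the principal submatrix of $A$ on $S_k$, extended by zeros. Then

$$I-H=\frac1q\sum_{k=1}^KG_kA. \tag{2}$$

Thus (1) is also a damped additive Schwarz iteration (cf. [6]).

## 3. NOTATION AND AUXILIARY RESULTS

Inequalities and absolute values of matrices are understood entrywise, and $e=(1,\dots,1)^T$. Throughout this section, $4\le K\le n$.

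Fix a nonnegative $n\times n$ matrix $J$ with zero diagonal and spectral radius $\rho<1$. Let $\mathcal A(J)$ be the set of complex matrices $A$ with nonsingular diagonal part $D$ and $|I-D^{-1}A|\le J$. These are H-matrices, and every H-matrix belongs to such a set, with $J=|I-D^{-1}A|$.

Fix also $v>0$ and $\varepsilon\in(0,1)$ with

$$Jv\le(1-\varepsilon)v. \tag{3}$$

For any $\varepsilon<1-\rho$ one may take $v=((1-\varepsilon)I-J)^{-1}e$. We write $\|x\|_v=\max_i|x_i|/v_i$.

Scaling the rows of $A$ does not change $H$, and a diagonal similarity transformation of $A$ induces the same transformation of $H$. In this section and in the proofs of Theorems 4.1 and 4.2 we therefore assume

$$v=e,\qquad A=I-P,\qquad |P|\le J .$$

Let $X_0,X_1,\dots$ be the random walk which moves from $i$ to $j$ with probability $J_{ij}$. With the remaining probability, which is at least $\varepsilon$, it moves to an absorbing state $0$ that belongs to no block. Let $\zeta$ be the time of absorption, and let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. We write $\mathbf P_i$ and $\mathbf E_i$ for the walk started at $i$. The term *mean number* always refers to $\mathbf E=\sum_{i\in V}\mathbf E_i$. Time intervals consist of integers.

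Given a decomposition $\mathcal S$, call a time interval *covered* if the walk stays in a single block during it. For an interval $\mathcal I\subseteq[0,\zeta)$, let $\nu_{\mathcal S}(\mathcal I)$ be the least number of covered intervals into which $\mathcal I$ can be divided. Put

$$\tau_k(t)=\min\{s\ge t: X_s\notin S_k\},\qquad \tau(t)=\max_k\tau_k(t).$$

The function $\tau$ is nondecreasing. For $t<\zeta$, the smallest $k$ which attains the maximum is the *leader* at time $t$.

Let $\sigma_0=0$ and $\sigma_{j+1}=\tau(\sigma_j)$. The intervals $[\sigma_j,\sigma_{j+1})$ with $\sigma_j<\zeta$ are the *phases*. They are covered. By induction, $j$ consecutive covered intervals beginning at time $0$ lie within $[0,\sigma_j)$. Hence the number of phases is $\nu_{\mathcal S}([0,\zeta))$.

Now let $\mathcal S$ be 4-fold. Given the path of the walk, draw independently for each $t<\zeta$ a *label*, uniformly among the four blocks containing $X_t$. Time $0$ is called a *renewal*. The *successor* of a renewal $t$ with label $k$ is $\tau_k(t)$, and it is again a renewal if it is less than $\zeta$. Whether $t$ is a renewal depends only on the path and on earlier labels.

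Let $\hat H$ be the matrix $H$ belonging to $I-J$, and put

$$\pi^T=e^T(I-\hat H)^{-1},\qquad \|x\|_\pi^2=\sum_i\pi_i|x_i|^2 .$$

**LEMMA 3.1.** *The matrix $\hat H$ has zero diagonal, $|H|\le\hat H$, and $\hat He\le(1-\varepsilon)e$. The entry $\pi_j$ is the mean number of renewals $t$ with $X_t=j$. Moreover,*

$$\|H\|_\pi\le1,\qquad \|x\|_\infty\le\|x\|_\pi\le\sqrt{n/\varepsilon}\,\|x\|_\infty. \tag{4}$$

*Proof.* With $P_k=I-M_k$ we have $M_k^{-1}N_k=\sum_{t\ge0}P_k^t(P-P_k)$. This gives $|H|\le\hat H$. For $P=J$ and $i\in S_k$, the $(i,j)$ entry of this sum is $\mathbf P_i(X_{\tau_k(0)}=j)$. So $\hat H$ is the transition matrix from a renewal to its successor. This proves the assertions on $\hat H$ and $\pi_j$, and shows that $\pi_j\ge1$ and $\sum_j\pi_j\le n/\varepsilon$.

Finally, $|(Hx)_i|^2\le\sum_j\hat H_{ij}|x_j|^2$ by the Cauchy–Schwarz inequality. Since $\pi^T\hat H\le\pi^T$, we obtain $\|H\|_\pi\le1$. ∎

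**LEMMA 3.2.** *Conditionally on the path, the following hold for each phase $[\sigma_j,\sigma_{j+1})$.*

(a) *Given that a time in the phase is a renewal, its successor is $\sigma_{j+1}$ with probability at least $1/4$.*

(b) *The expected number of renewals in the phase is at most $4$.*

(c) *The time $\sigma_j$ is a renewal with probability at least $1/4$.*

*Proof.* For (a) it suffices that the label be the leader at time $\sigma_j$. At most one renewal has the successor $\sigma_{j+1}$, so (b) follows from (a).

Part (c) is clear for $j=0$. For $j\ge1$, the label of the last renewal not later than $\sigma_{j-1}$ is a block containing $X_{\sigma_{j-1}}$. The successor of this renewal therefore lies in $(\sigma_{j-1},\sigma_j]$. If it is less than $\sigma_j$, apply (a) to it. ∎

The next lemma shows that every index can give up one of its four blocks at a bounded expected cost per phase.

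**LEMMA 3.3.** *For every 4-fold decomposition $\mathcal S$ there is a random 3-fold decomposition $\mathcal S'$, independent of the walk, such that $S_k'\subseteq S_k$ for all $k$ and*

$$\mathbf E_i\,\nu_{\mathcal S'}([0,\tau(0)))\le c_1:=2^{19}\qquad\text{for all } i\in V .$$

*Here $\tau$ refers to $\mathcal S$, and the expectation includes the choice of $\mathcal S'$.*

*Proof.* Write $\theta=\tau(0)$. Let $u_k(j)$ be the probability that $k$ is the leader at time $0$ for the walk started at $j$. Then $u(j)\in\mathbb R^K$ is a probability vector supported on the four blocks containing $j$.

*Step 1: the oscillations of $u(X_t)$.* For $t<\theta$ we have $\tau(t)\ge\theta$, so the leader contains $X_t,\dots,X_{\theta-1}$. For each of the four blocks containing $X_{\theta-1}$, consider the maximal stay of the walk in that block which includes the time $\theta-1$. Among those stays which have begun by time $t$, the leader belongs to the one which ends last, ties being decided by the block number. Hence at most four blocks are leaders before time $\theta$, each during a single interval.

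Let $t'=\min(t,\theta-1)$. Put $a_{t,k}=1$ if $k$ is the leader at some time not later than $t'$. Put $b_{t,k}=1$ if, in addition, $k$ is not the leader at time $t'$. Otherwise let these numbers be zero. Both are nondecreasing in $t$. The coordinates of

$$Y_t=\mathbf E_i[(a_t,b_t)\mid\mathcal F_t]\in[0,1]^{2K}$$

are therefore nonnegative submartingales, and $\|Y_t\|_2^2\le8$. On the event $\{t<\theta\}\in\mathcal F_t$, the Markov property gives

$$u(X_t)=\mathbf E_i[a_t-b_t\mid\mathcal F_t]. \tag{5}$$

For finite stopping times $s\le t$, optional stopping yields $\mathbf E_i\,Y_s^T(Y_t-Y_s)\ge0$. Consequently

$$\mathbf E_i\|Y_t-Y_s\|_2^2\le\mathbf E_i\|Y_t\|_2^2-\mathbf E_i\|Y_s\|_2^2. \tag{6}$$

Let $0<r\le1/32$ and $t_0=0$. Let $t_{l+1}$ be the first $t\in(t_l,\theta)$ with $\|u(X_t)-u(X_{t_l})\|_\infty>r$, or $\theta$ if there is none. We call the nonempty intervals $[t_l,t_{l+1})$ the *$r$-intervals*. If $t_{l+1}<\theta$, then $\|Y_{t_{l+1}}-Y_{t_l}\|_2^2>r^2/2$ by (5). Summing (6), we find

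$$\mathbf E_i(\text{number of } r\text{-intervals})\le1+16r^{-2}\le17r^{-2}. \tag{7}$$

*Step 2: the choice of $\mathcal S'$.* Let $z_1,\dots,z_K$ be independent and uniform on $[0,1/8]$. Call $u_k(j)+z_k$ the *score* of $k$ at $j$. We obtain $\mathcal S'$ by removing each $j$ from that one of its four blocks which has the lowest score at $j$. Ties have probability zero.

Fix the path and an $r$-interval, and let $j$ be the position at its beginning. Let $k$ have the highest score among the blocks containing $j$. This score is at least $1/4$, so $u_k(j)\ge1/8$. Thus $u_k(X_t)>0$, and hence $X_t\in S_k$, throughout the interval.

Suppose that $X_t\notin S_k'$ for some $t$ in the interval. The three other blocks containing $X_t$ then have higher scores than $k$ at $X_t$. Their scores at $j$ are therefore at least

$$u_k(j)+z_k-2r>1/8 .$$

So these three blocks contain $j$, and the four scores at $j$ differ from each other by at most $2r$. Given one of the four scores, each of the others lies within $2r$ of it with probability at most $32r$. We conclude that a given $r$-interval fails to be covered by $\mathcal S'$ with probability at most $(32r)^3$.

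*Step 3: summation over the scales.* Put $r_h=2^{-h}/32$ for $h\ge0$. Let $\mathcal P_h$ be the common refinement of the partitions of $[0,\theta)$ into $r_g$-intervals for $g=0,\dots,h$. By (7),

$$\mathbf E_i|\mathcal P_h|\le17\sum_{g\le h}r_g^{-2}\le2^{15}4^h .$$

Given the path, a member of $\mathcal P_h$ fails to be covered by $\mathcal S'$ with probability at most $8^{-h}$.

Begin with $\mathcal P_0$. For $h=0,1,\dots$ replace each current interval of $\mathcal P_h$ which is not covered by its parts in $\mathcal P_{h+1}$. Since $|\mathcal P_h|\le\theta$, this procedure ends almost surely. A member of $\mathcal P_h$ with $h\ge1$ is used only if the member of $\mathcal P_{h-1}$ containing it is not covered. The expected number of final intervals is thus at most

$$\sum_{h\ge0}8^{1-h}\,2^{15}4^h=2^{19}. \qquad ∎$$

The last series explains the number four. If we started from three blocks per index, the failure probability would be of order $r^2$, and the series would diverge.

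For the rest of this section, let $\mathcal S$ be an admissible decomposition which **minimizes the mean number of phases** $\mathbf E\,\nu_{\mathcal S}([0,\zeta))$. It exists because there are only finitely many admissible decompositions.

For $T\subseteq V$, call the $j$th phase *inner* if $X_t\in T$ for all $t$ in the closed interval $[\sigma_j,\sigma_{j+1}]$. Call it *outer* if this holds for no such $t$, and *mixed* otherwise.

**LEMMA 3.4.** *If $|T|\le n/K$, then the mean number of phases which begin in $T$ is at most $c_1+2$ times the mean number of mixed phases.*

*Proof.* Since $\sum_k|S_k|=4n$, some block $S_{k_0}$ has at most $4n/K$ elements. Take $\mathcal S'$ from Lemma 3.3. Remove each $i\in T\setminus S_{k_0}$ from the block which it loses in $\mathcal S'$, and insert it into $S_{k_0}$. The resulting decomposition $\mathcal S''$ is admissible, and

$$S''_{k_0}\supseteq T,\qquad S_k''\supseteq S_k'\cup(S_k\setminus T)\quad\text{for all }k .$$

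We divide $[0,\zeta)$ into intervals covered by $\mathcal S''$, using the phases of $\mathcal S$. An outer phase is still covered. A maximal string of consecutive inner phases is covered by the single block $S''_{k_0}$. Since $X_\zeta\notin T$, such a string is followed by a mixed phase, to which we charge this interval.

In a mixed phase, let $s\in(\sigma_j,\sigma_{j+1}]$ be the first time at which the walk enters or leaves $T$. Then $[\sigma_j,s)$ is covered. The remainder $[s,\sigma_{j+1})$ is contained in $[s,\tau(s))$. The event that the phase is mixed is determined at the stopping time $s$. By the strong Markov property and Lemma 3.3, the remainder needs at most $c_1$ intervals in conditional expectation.

Denote the mean numbers of the three kinds of phases by $n_{\rm in}$, $n_{\rm out}$ and $n_{\rm mix}$. Minimality of $\mathcal S$, averaged over $\mathcal S'$, gives

$$n_{\rm out}+n_{\rm in}+n_{\rm mix}\le n_{\rm out}+(c_1+2)\,n_{\rm mix}.$$

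A phase which begins in $T$ is inner or mixed, and the lemma follows. ∎

We now define an undirected graph on $V\cup\{0\}$, without loops, by the weights

$$w_{ij}=\pi_i\hat H_{ij}+\pi_j\hat H_{ji},\qquad w_{i0}=w_{0i}=1+\pi_i\bigl(1-(\hat He)_i\bigr)\qquad(i,j\in V). \tag{8}$$

Since $\pi^T=e^T+\pi^T\hat H$, the vertex $i\in V$ has weighted degree $2\pi_i$. Let $w(\partial U)$ be the total weight of the edges between a vertex set $U$ and its complement. For $U\subseteq V$ put $\pi(U)=\sum_{i\in U}\pi_i$.

**LEMMA 3.5.** *Among any $K$ pairwise disjoint subsets of $V$ there is one, $U$ say, with $\pi(U)\le2^{28}\,w(\partial U)$.*

*Proof.* With each of the given sets $U$ associate

$$T=\{i\in V:\ \mathbf P_i(X_{\tau(0)}\in U)>1/2\}.$$

These $K$ sets are pairwise disjoint, so we can choose $U$ such that $|T|\le n/K$.

Let $f$ be the indicator function of $U$. Let $\beta$ be the mean number of renewals $t$ such that $f(X_t)$ differs from the value of $f$ at the successor of $t$. By (8), $\beta\le w(\partial U)$.

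Call the $j$th phase *crossing* if $f(X_{\tau_k(\sigma_j)})\ne f(X_{\sigma_j})$ for some block $k$ containing $X_{\sigma_j}$. By Lemma 3.2(c), given the path, $\sigma_j$ is a renewal with this label $k$ with probability at least $1/16$. The mean number of crossing phases is therefore at most $16\beta$.

Let $t\in[\sigma_j,\sigma_{j+1}]$. Then either $\tau(t)=\sigma_{j+1}$, or $\tau(t)=\tau_k(\sigma_{j+1})$ for a block $k$ containing $X_{\sigma_{j+1}}$. Hence

$$f(X_{\tau(t)})\ne f(X_{\sigma_j})\quad\Longrightarrow\quad\text{phase } j \text{ or phase } j+1\text{ is crossing}. \tag{9}$$

Call the $j$th phase *irregular* if $1_T(X_t)\ne f(X_{\sigma_j})$ for some $t\in[\sigma_j,\sigma_{j+1}]$. The first such $t$ is a stopping time. By the definition of $T$, the left side of (9) holds for this $t$ with conditional probability at least $1/2$. So the mean number of irregular phases is at most $2\cdot2\cdot16\beta=64\beta$.

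Every mixed phase is irregular. A phase which begins in $U$ either begins in $T$ or is irregular. By Lemma 3.4, the mean number of phases which begin in $U$ is thus at most $64(c_1+3)\beta$.

It remains to count the renewals in $U$. Those which lie in a phase with $X_{\sigma_{j+1}}\in U$ have mean number at most $4\cdot64(c_1+3)\beta$, by Lemma 3.2(b). The others have mean number at most $4\beta$, by Lemma 3.2(a). Therefore

$$\pi(U)\le\bigl(256(c_1+3)+4\bigr)\beta\le2^{28}\beta. \qquad ∎$$

We quote the higher-order Cheeger inequality from [10, Theorem 1.2 and Section 4]. A closely related result was obtained independently in [11].

**LEMMA 3.6** [10]. *There is an absolute constant $c_2$ with the following property. Consider an undirected graph on $N$ vertices with nonnegative weights $w_{ij}$ and positive weighted degrees $d_i$. Let $\mu_1\le\dots\le\mu_N$ be the eigenvalues of its normalized Laplacian $I-(w_{ij}/\sqrt{d_id_j})$. If $2\le k\le N/2$, there are $k$ pairwise disjoint nonempty vertex sets $U$, each of which satisfies*

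$$w(\partial U)\le c_2\sqrt{\mu_{2k}\ln k}\ \sum_{i\in U}d_i .$$

Our last lemma allows us to pass from M-matrices to H-matrices. The device of discarding the phases of a spectral embedding is also used for magnetic Laplacians (see [9]).

**LEMMA 3.7.** *Let $C$ be Hermitian, let $\hat C$ be real symmetric, and let $|C|\le\hat C$. Suppose that $I-\hat C$ is positive semidefinite and has at most $r$ eigenvalues less than $\mu>0$. Then every orthogonal projector $Q$ of rank $m$ satisfies*

$$\operatorname{tr}\bigl((I-C)Q\bigr)\ge\tfrac12\mu(m-r).$$

*Proof.* Put $y_i=\sqrt{Q_{ii}}$. The rows and columns of $Q$ with $y_i=0$ vanish. Let $Z_{ij}=|Q_{ij}|^2/(y_iy_j)$ if $y_iy_j>0$, and $Z_{ij}=0$ otherwise.

The matrix $Z$ is nonnegative, and it is positive semidefinite by Schur's product theorem. From $Q^2=Q$ we get $Zy=y$. Since $y$ is positive on the nonzero rows of $Z$, all eigenvalues of $Z$ lie in $[0,1]$. Also $\operatorname{tr}Z=y^Ty=m$. Evaluating the trace in an orthonormal eigenbasis of $\hat C$, we obtain $\operatorname{tr}((I-\hat C)Z)\ge\mu(m-r)$.

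Finally, $|Q_{ij}|\le\frac12(Z_{ij}+y_iy_j)$, and so

$$\operatorname{tr}\bigl((I-C)Q\bigr)\ge m-\sum_{i,j}\hat C_{ij}|Q_{ij}|\ge\tfrac12\operatorname{tr}\bigl((I-\hat C)Z\bigr)+\tfrac12y^T(I-\hat C)y .$$

The last term is nonnegative. ∎

## 4. CONVERGENCE RESULTS

Eigenvalues are counted with their algebraic multiplicities. We begin with the main theorem.

**THEOREM 4.1.** *There is an absolute constant $c>0$ for which the following holds. Let $4\le K\le n$, let $J,v,\varepsilon$ be as in (3), and put $\gamma=c/\ln K$. Then there are an admissible decomposition and a weighted Euclidean norm $\|\cdot\|$ such that, for every $A\in\mathcal A(J)$:*

(a) *The spectral radius of $H$ is less than one, and at most $4K+1$ eigenvalues of $H$ have real part greater than $1-\gamma$.*

(b) *For every $\omega\in(0,1)$ we have $\|H_\omega\|\le1$, and*

$$\|H_\omega x\|^2\le\bigl(1-2\omega(1-\omega)\gamma\bigr)\|x\|^2$$

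*for all $x$ in a subspace of codimension at most $4K+1$. This subspace depends on $A$ but not on $\omega$.*

*Proof.* Take the minimizing decomposition of Section 3 and the norm $\|\cdot\|_\pi$. Lemma 3.1 gives the bounds on the spectral radius and on $\|H_\omega\|_\pi$.

Let $\Pi=\operatorname{diag}(\pi_1,\dots,\pi_n)$, and put

$$\tilde H=\Pi^{1/2}H\Pi^{-1/2},\qquad C=\tfrac12(\tilde H+\tilde H^*),\qquad \hat C_{ij}=\frac{w_{ij}}{2\sqrt{\pi_i\pi_j}}\quad(i,j\in V).$$

Then $|C|\le\hat C$. The matrix $I-\hat C$ is a principal submatrix of the normalized Laplacian of the graph (8), so it is positive semidefinite.

We claim that, for a suitable $c$, it has at most $2K+1$ eigenvalues less than $4\gamma$. We may assume $n\ge2K+2$. Apply Lemma 3.6 with $k=K+1$. At least $K$ of the resulting sets avoid the vertex $0$. By Lemma 3.5,

$$c_2\sqrt{\mu_{2K+2}\ln(K+1)}\ge2^{-29}.$$

Hence $\mu_{2K+2}\ge4\gamma$ if $c$ is a sufficiently small absolute constant. We also take $c\le1/4$, so that $4\gamma\le1$. The claim follows by Cauchy's interlacing theorem.

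Lemma 3.7 now shows that every orthogonal projector $Q$ of rank $m$ satisfies

$$\operatorname{tr}\bigl((I-C)Q\bigr)\ge2\gamma(m-2K-1). \tag{10}$$

Suppose that exactly $m\ge1$ eigenvalues $\lambda_1,\dots,\lambda_m$ of $\tilde H$ have real part greater than $1-\gamma$. Let $Q$ project orthogonally onto the corresponding invariant subspace. The left side of (10) then equals $\sum_j(1-\operatorname{Re}\lambda_j)$, which is less than $\gamma m$. Therefore $m<4K+2$, and (a) is proved.

In the same way, (10) shows that $I-C$ has at most $4K+1$ eigenvalues less than $\gamma$. Thus $y^*(I-C)y\ge\gamma\|y\|_2^2$ on a subspace of codimension at most $4K+1$. Since $\|\tilde H\|_2\le1$, we have

$$\|(1-\omega)y+\omega\tilde Hy\|_2^2\le\|y\|_2^2-2\omega(1-\omega)\,y^*(I-C)y .$$

Putting $y=\Pi^{1/2}x$ gives (b). ∎

The exceptional modes can be removed by relaxation alone.

**THEOREM 4.2.** *Let $A\in\mathcal A(J)$, and use the decomposition of Theorem 4.1 in the method (1).*

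(a) *There are $m_0\le4K+1$ and $\omega_0,\dots,\omega_{m_0-1}\in\mathbb C$ such that, with $\omega_m=1/2$ for $m\ge m_0$,*

$$\limsup_{m\to\infty}\|x^m-x^*\|_v^{1/m}\le1-\frac{c}{4\ln K}\qquad\text{for all } b \text{ and } x^0 .$$

(b) *For every $\eta\in(0,1)$ there are a number*

$$m\le c_3\ln K\,\Bigl(K\ln\frac n\varepsilon+\ln\frac1\eta\Bigr)$$

*and parameters $\omega_0,\dots,\omega_{m-1}\in\mathbb C$ such that $\|x^m-x^*\|_v\le\eta\|x^0-x^*\|_v$ for all $b$ and $x^0$. Here $c_3$ is an absolute constant.*

*Proof.* (a) Use the parameters $1/(1-\lambda_j)$, where $\lambda_j$ runs through the exceptional eigenvalues of Theorem 4.1(a). After these steps the error lies in the invariant subspace of the other eigenvalues $\lambda$. These satisfy

$$\Bigl|\frac{1+\lambda}2\Bigr|^2\le\frac{1+\operatorname{Re}\lambda}2\le1-\frac\gamma2\le\Bigl(1-\frac\gamma4\Bigr)^2 .$$

(b) We cancel the poles of the resolvent by a determinant, in the manner of Nevanlinna [13]. Put

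$$W=H_{1/2},\qquad r=4K+1,\qquad \delta=\gamma/4,\qquad R=1+\delta/2,\qquad \Lambda=n/\varepsilon .$$

Norms and singular values refer to $\|\cdot\|_\pi$ unless indicated otherwise. By Theorem 4.1(b), $\|W\|\le1$, and at most $r$ singular values of $W$ exceed $1-\delta$. Lowering these to $1-\delta$ gives

$$W=F+G,\qquad\operatorname{rank}F\le r,\qquad\|F\|\le\delta,\qquad\|G\|\le1-\delta .$$

For $|z|\le R$ we have $\|(I-zG)^{-1}\|\le2/\delta$. The matrix $Z(z)=z(I-zG)^{-1}F$ therefore has norm at most $3$ and rank at most $r$. So the singular values of $I-Z(z)$ are at most $4$, and at most $r$ of them exceed $1$. It follows that the analytic functions

$$f(z)=\det(I-Z(z)),\qquad\Psi(z)=\operatorname{adj}(I-Z(z))\,(I-zG)^{-1}$$

satisfy $|f(z)|\le4^r$ and $\|\Psi(z)\|\le2\cdot4^r/\delta$ for $|z|\le R$.

Write $f(z)=\sum_jf_jz^j$ and $p_m(\lambda)=\sum_{j\le m}f_j\lambda^{m-j}$. Since $I-zW=(I-zG)(I-Z(z))$, we have $\Psi(z)=f(z)(I-zW)^{-1}$ near zero. The $m$th Taylor coefficient of $\Psi$ is thus $p_m(W)$. Cauchy's estimates yield

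$$\|p_m(W)\|\le\eta_m,\qquad|p_m(1)-f(1)|\le\eta_m,\qquad\text{where }\ \eta_m=\frac{2\cdot4^r}{\delta R^m}.$$

By Lemma 3.1, $\|(I-W)^{-1}\|_\infty\le2/\varepsilon$. Together with (4) and $n\ge4$, this gives

$$\frac1{|f(1)|}=\bigl|\det\bigl(I+(I-W)^{-1}F\bigr)\bigr|\le\Bigl(1+\frac{2\sqrt\Lambda}\varepsilon\Bigr)^r\le\Lambda^{2r}.$$

Let $m$ be the least integer with $\eta_m\le\frac12\eta\Lambda^{-2r-1/2}$. It satisfies the stated bound. We have $|p_m(1)|\ge\frac12\Lambda^{-2r}$, and (4) gives $\|p_m(W)/p_m(1)\|_\infty\le\eta$. The polynomial $p_m((1+\lambda)/2)/p_m(1)$ has degree $m$ and the value $1$ at $\lambda=1$. By Section 2 it is realized by $m$ steps of (1). ∎

If $A$ is real, the polynomials in both parts of the proof can be taken real. Nonreal parameters then occur in conjugate pairs. Instead of varying $\omega$, one may also use a coarse correction. Let $Q$ be the orthogonal projector, in the inner product of Theorem 4.1, whose kernel is the subspace in part (b) of that theorem. Precede each step with $\omega=1/2$ by the correction $x\leftarrow x+QA^{-1}(b-Ax)$. The matrix $QA^{-1}$ has rank at most $4K+1$, and every combined step reduces the norm of the error by a factor of at most $1-\gamma/4$.

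The blocks depend only on $J$, $v$ and $K$. One decomposition therefore serves all matrices with a given comparison matrix. If $A$ has a positive diagonal, it also serves all matrices $A+\Sigma$ with $\Sigma$ nonnegative and diagonal. Only the relaxation parameters, or the coarse correction, have to be adapted.

The theorems apply in particular to nonsingular M-matrices and to strictly or irreducibly diagonally dominant matrices. In the Hermitian case they take a familiar form.

**COROLLARY 4.3.** *Let $A$ be a Hermitian H-matrix with positive diagonal, for example a Stieltjes matrix, and let $4\le K\le n$. Then there are an admissible decomposition and a coarse space of dimension at most $4K+1$ for which the two-level additive Schwarz operator with exact solves has condition number at most $(2/c)\ln K$.*

*Proof.* The matrix $A$ is positive definite. By (2), the one-level operator is $\sum_kG_kA=4(I-H)$, and it is self-adjoint in the $A$-inner product. By Theorem 4.1(a), its eigenvalues lie in $(0,8)$, and at most $4K+1$ of them are less than $4\gamma$.

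Take the span of the corresponding eigenvectors as the coarse space. Adding the $A$-orthogonal projector onto it increases these eigenvalues by one and leaves the others unchanged. The resulting spectrum lies in $[4\gamma,8]$. ∎

We now turn to lower bounds. They concern the methods of Section 2, that is, $q$-fold decompositions with equal weights. The first example adapts the hypercube example of [10].

**THEOREM 4.4.**

(a) *For each $n=2^d$, $d\ge1$, there is a Stieltjes matrix with the following property. For all $q$, $K$ and $\kappa\ge1$, and every $q$-fold decomposition with blocks of size at most $n/\kappa$, the matrix $H$ has at least $d+1$ eigenvalues in $[\,1-3/(1+\ln\kappa),\,1)$.*

(b) *For each $n=\ell^4$, $\ell\ge2$, there is a Stieltjes matrix with the following property. For every 1-fold decomposition with blocks of size at most $3n/4$, the matrix $H$ has at least $\ell/32$ eigenvalues in $[\,1-480/\ell,\,1)$.*

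(c) *For each $n\ge2$ there is an M-matrix satisfying (3) with $v=e$ and $\varepsilon=1/(2n)$ which has the following property. If all blocks have size at most $s<n$, no choice of parameters makes (1) halve the maximum norm of every initial error in fewer than $n/s$ steps.*

*Proof.* (a) Let $\Delta$ be the graph Laplacian of the cube $\{0,1\}^d$, and let $A=I+\Delta$. Then $A$ has the eigenvalue $1$ once and the eigenvalue $3$ with multiplicity $d$.

The logarithmic Sobolev inequality of Gross [7] states that

$$\sum_ix_i^2\ln(nx_i^2)\le x^T\Delta x\qquad\text{for real } x \text{ with }\|x\|_2=1 .$$

If $x$ is supported in a block, the left side is at least $\ln\kappa$ by Jensen's inequality. Hence $\|G_k\|_2\le1/(1+\ln\kappa)$. Since each index lies in $q$ blocks, the positive definite matrix $G=q^{-1}\sum_kG_k$ satisfies the same bound. By (2), $I-H$ is similar to $A^{1/2}GA^{1/2}$, and the minimax principle gives the assertion.

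(b) Let $\Delta$ be the graph Laplacian of the $\ell^2\times\ell^2$ grid, and let $A=\Delta+n^{-1}I$. Color the blocks red and blue so that each color occupies at least a quarter of the grid. To do so, let the red part be one block of size at least $n/4$ if there is one, and otherwise collect blocks until this size is reached.

We use the following observation twice. Suppose that each cell of a rectangular array with sides at least $\ell$ carries one or both colors, and that each color occurs in a fraction at least $\alpha$ of the cells. Then at least $\alpha\ell$ parallel lines of the array contain both colors. Indeed, if every row contains blue, take the rows containing red. Otherwise some row is entirely red, and we take the columns containing blue.

Divide the grid into an $\ell\times\ell$ array of square tiles. Give a tile each color which occupies at least $1/8$ of it. Each color is then given to at least $1/8$ of the tiles. So at least $\ell/8$ parallel lines of tiles contain both colors.

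Each such line contains a rectangle of two adjacent tiles in which each color occupies a fraction at least $1/16$. By the observation, this rectangle contains at least $\ell/16$ edges joining different blocks. Keeping every fourth line, we obtain at least $\ell/32$ rectangles whose mutual distances in the maximum norm exceed $3\ell$.

For each rectangle put $x_i=\max(0,1-\operatorname{dist}(i)/\ell)$, where $\operatorname{dist}(i)$ is the distance from $i$ to the rectangle. The support of $x$ has at most $12\ell^2$ points, and $x$ changes by at most $1/\ell$ along an edge. Hence $x^TAx\le48+12/\ell^2\le60$. If $M$ is the block diagonal part of $A$, then

$$x^TMx\ge x^T(M-A)x\ge\ell/8 .$$

The supports of different vectors $x$ are disjoint and nonadjacent, so these vectors are orthogonal with respect to both $A$ and $M$. Since $I-H=M^{-1}A$, the minimax principle applies again.

(c) Put $\rho=1-1/(2n)$ and $(Ax)_i=x_i-\rho x_{i+1}$, with indices modulo $n$. Let $G=q^{-1}\sum_kG_k$. Row $i$ of $G$ is supported in the columns $i,\dots,i+s-1$, and row $i$ of $H$ in the columns $i+1,\dots,i+s$.

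If $p$ has degree at most $m$ and $p(1)=1$, then $p(H)=I-\tilde p(H)GA$ with $\deg\tilde p\le m-1$. For $ms<n$, the $(1,n)$ entry of $\tilde p(H)G$ vanishes. The vector with entries $x_j=\rho^{n-j}$ has maximum norm $1$, and $Ax$ is supported at the index $n$. Consequently $(p(H)x)_1=\rho^{n-1}>1/2$. ∎

Take $K\ge5$ and $\kappa=K/5$ in part (a), and let $d$ tend to infinity. We see that the order $1/\ln K$ in Theorem 4.1(a) cannot be improved, even if $4K+1$ is replaced by an arbitrary function of $K$. Part (b) shows that the theorem fails for disjoint blocks. By part (c), a factor $K$ is needed in Theorem 4.2(b).

Some questions remain open. The constant $c$ produced by our proof is very small, and we have made no attempt to optimize it. We do not know whether three blocks per index would suffice in Theorem 4.1. Nor do we know whether blocks of comparable quality can be found at less cost than solving the system itself.
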